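# LINEARIZATION, OPTIMAL RATES AND FINITE TERMINATION OF POLYHEDRAL SPLITTING ALGORITHMS WITH ITERATED FOLDINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting algorithms for minimizing the sum of two polyhedral convex functions, assuming only that a solution exists. The underlying operator is a folding, which need not be differentiable at the limit. We prove that every averaging method containing infinitely many Douglas-Rachford steps and arbitrarily long runs of unaveraged foldings becomes exactly linear, after a number of steps which is uniform on bounded sets of starting points. Its rotation angles depend only on the problem. As a consequence, a method which stores four vectors and obtains its weights from an auxiliary quadratic program terminates finitely in exact arithmetic. If a lower bound $\theta$ on the angles is known, prescribed weights give the mean rate $\tan((\pi-\theta)/4)$. This is optimal among linear methods with prescribed coefficients which use only the folding. If no bound is known, such methods can guarantee a rate $\exp(-c\varphi(\theta))$, for a given positive nondecreasing $\varphi$ and some $c>0$, if and only if $\int_0^\pi\varphi(\theta)\theta^{-2}d\theta<\infty$. We also extend the rate estimate of Lenoir and Mahey to degenerate limits, with one explicit additional term.

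*Key words and phrases.* Operator splitting, foldings, degeneracy, finite termination.

## 1. Introduction

The model behind this work is the decomposable program

$$\text{Minimize}\quad F(y)+C(y),\qquad F(y)=\sum_{i=1}^pF_i(y_i),\quad y\in\mathbb R^n, \tag{1}$$

in which the $F_i$ describe independent subsystems and $C$ couples them. We take $F$ and $C$ proper, convex and polyhedral, as in linear models of production planning or network flows, and we suppose that (1) has a solution.

The Douglas-Rachford method [15] solves (1) through the recursion $s^{k+1}=\frac12(s^k+\mathcal Fs^k)$, where $\mathcal F$ is the product of the reflections associated with $F$ and $C$. Each evaluation of $\mathcal F$ requires solving all the subproblems. We therefore compare methods by their *mean rate*

$$\tau=\limsup_{k\to\infty}\|e^k\|^{1/\sigma_k},\qquad e^k=s^k-\bar s,$$

where $\bar s$ is the limit and $\sigma_k$ is the number of evaluations spent to obtain $s^k$.

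The operator $\mathcal F$ is a *folding* in the sense of Lawrence and Spingarn [11]. They proved that the Douglas-Rachford errors end up spiraling in a subspace on which the folding is linear. The rate is then at most $\cos(\theta_1/2)$, where $\theta_1$ is the smallest of the rotation angles $\theta_i$. Lenoir and Mahey [13] proposed to cycle through the operators $\frac12(I+\mathcal F^{L_l})$, for an *averaging sequence* $L_0=1,L_1,\dots,L_a$. Their main result is the mean rate

$$\tau_{LM}=\max_i\Big|\prod_{l=0}^a\cos\frac{L_l\theta_i}{2}\Big|^{1/\sigma},\qquad \sigma=\sum_{l=0}^aL_l. \tag{2}$$

This formula presupposes that the iteration has become linear. That is true if $\mathcal F$ is differentiable at $\bar s$. At other limits, which we call *degenerate*, the theorem of [11] covers only the case $a=0$. It is also left open in [13] how much can be gained, and how to proceed when the angles are unknown.

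Later work is of three kinds.

Rates in terms of angles are known for subspaces [3] and at nondegenerate solutions [14]. Linear dynamics of this type can be accelerated by polynomial methods or by extrapolation [2, 6, 18].

Without nondegeneracy, accelerated rates have been obtained by restarting, under an error bound $\|s-\mathcal Fs\|\geqslant\mu\operatorname{dist}(s,\operatorname{Fix}\mathcal F)$ [1, 16]. The best such estimate known to us comes from the analysis of the restarted Halpern iteration by Lu and Yang [16]. It gives the mean rate $\exp(-\mu/(2\mathrm e))$, up to the rounding of the restart period. The identification bounds of [7, 16] allow degeneracy, but they involve a margin measured at the limit and do not make the iteration linear.

Finally, superlinear methods exist. They use regularity at the solution [19], or generalized derivatives and up to $n$ stored vectors [5].

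In what follows we assume neither uniqueness nor nondegeneracy. Our main result, Theorem 4.1, shows that long runs of foldings without averaging remove the degeneracy: the method becomes linear, uniformly on bounded sets of starting points. Theorem 4.2 treats periodic methods, which have no such runs, and gives $\tau\leqslant\max\{\tau_{LM},2^{-(a+1)/\sigma}\}$ for the scheme of [13].

In Section 5 we reach the rate $\tan((\pi-\theta_1)/4)$ when $\theta_1$ is known. Its exponent is at least $\mathrm e$ times that of the restart estimate, and the ratio can be arbitrarily large. We then obtain finite termination, in exact arithmetic, with four stored vectors and no knowledge of the angles. Section 6 proves matching lower bounds for methods with prescribed coefficients.

## 2. Technical background

Let $N_F=2(I+\partial F)^{-1}-I$, define $N_C$ likewise, and put $\mathcal F=N_C\circ N_F$. The set $\operatorname{Fix}\mathcal F$ is nonempty, and $(I+\partial F)^{-1}$ maps it onto the solution set of (1) [13, Theorem 2.1].

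We call *folding* a non-expansive self-map of a Euclidean space which preserves distances on each of finitely many convex polyhedra covering that space. It is then affine on each polyhedron. The operator $N_C\circ N_F$ is a folding [11], [13, Section 4]. From now on, $\mathcal F$ may be any folding of $\mathbb R^n$ with a fixed point. Recall that the fixed points of a non-expansive map form a closed convex set.

Near a fixed point $\bar s$, the polyhedra containing $\bar s$ coincide with cones and the others play no role. Hence there is an open ball $B(\bar s)$ centered at $\bar s$ on which

$$\mathcal F(\bar s+x)=\bar s+Tx,$$

where $T$ is a positively homogeneous folding with $\|Tx\|=\|x\|$. We call $T$ the *tangent folding* at $\bar s$. Its non-expansiveness reads

$$\Delta(x,y):=\langle Tx,Ty\rangle-\langle x,y\rangle\geqslant0. \tag{3}$$

Our algorithms are mean value methods in the sense of Mann [17].

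**Definition 2.1.** A *step* of length $\sigma\geqslant0$ is a map $S:s\mapsto u_\sigma$ given by

$$u_0=s,\qquad u_{j+1}=\alpha_ju_0+\sum_{i=0}^j\beta_{ji}\mathcal Fu_i\quad(0\leqslant j<\sigma), \tag{4}$$

where each combination is convex and $\beta_{jj}>0$. Its *symbol* is the polynomial $P$ such that $S=P(z)I$ when $\mathcal F$ is replaced by $zI$.

A symbol has nonnegative coefficients and satisfies $P(1)=1$, so $|P|\leqslant1$ on the unit circle. A composition of steps is a step, and the symbols multiply. Three kinds of steps will be used:

- the *Douglas-Rachford step* $\frac12(I+\mathcal F)$;
- the *run* $\mathcal F^L$;
- the *weighted average* $\sum_j\gamma_j\mathcal F^j$, with $\gamma_j\geqslant0$ and $\sum_j\gamma_j=1$, whose symbol is $\sum_j\gamma_jz^j$.

An epoch of the Halpern iteration is also a step.

**Lemma 2.1.** *A step preserves every convex set that $\mathcal F$ maps into itself. In particular, it does not increase the distance to any fixed point. A sequence of steps containing infinitely many Douglas-Rachford steps produces iterates converging to a fixed point.*

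*Proof.* The first claim follows from (4), and it applies to balls centered at fixed points. For a fixed point $q$, a Douglas-Rachford step satisfies

$$\|s^{k+1}-q\|^2\leqslant\|s^k-q\|^2-\tfrac14\|s^k-\mathcal Fs^k\|^2. \tag{5}$$

So the residuals vanish along a subsequence, and some cluster point is fixed. The distance to that point is nonincreasing, hence it tends to zero. □

## 3. Linearity properties of foldings

In the next three lemmas, $T$ is a positively homogeneous folding, so that it preserves norms and satisfies (3). Arguments of this kind go back to [11].

**Lemma 3.1.** *If $\Delta=0$ on $X\times X$, then $T$ coincides, on the closed convex cone generated by $X$, with a linear isometry $W$ defined on $\operatorname{span}X$.*

*Proof.* Since $T$ preserves inner products on $X$, the formula $W(\sum t_ix_i)=\sum t_iTx_i$, with $x_i\in X$, defines a linear isometry. If $x=\sum t_ix_i$ with $t_i\geqslant0$, then (3) gives $\langle Tx,Wx\rangle\geqslant\|x\|^2$. Both $Tx$ and $Wx$ have norm $\|x\|$, so they are equal. We conclude by continuity. □

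**Definition 3.1.** A linear subspace $V$ is *rigid* if $T$ is linear on $V$ and $TV\subset V$.

**Lemma 3.2.** *If $V$ is rigid, then $TV^\perp\subset V^\perp$ and*

$$T(v+w)=Tv+Tw\qquad(v\in V,\ w\in V^\perp). \tag{6}$$

*If moreover $V$ has maximal dimension, then $V^\perp$ contains no nonzero rigid subspace.*

*Proof.* Applying (3) to $v$ and to $-v$ gives $\langle Tx,Tv\rangle=\langle x,v\rangle$ for all $x\in\mathbb R^n$ and $v\in V$. As $TV=V$, the orthogonal projector onto $V$ commutes with $T$. Hence $TV^\perp\subset V^\perp$.

The vector $T(v+w)-Tw$ has norm at most $\|v\|$, and its projection onto $V$ is $Tv$. This proves (6). If $V'\subset V^\perp$ is rigid, then so is $V\oplus V'$ by (6). □

The next lemma describes the effect of a long run on the nonlinear part of $T$.

**Lemma 3.3.** *Suppose that $T$ acts on a nonzero space and has no nonzero rigid subspace. Then there are a vector $h=Th\neq0$ and an integer $L^*$ such that*

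$$\langle T^Lx,h\rangle\geqslant\|x\|\qquad\text{for all }x\text{ and all }L\geqslant L^*.$$

*Proof.* Let $\mathbb S$ be the unit sphere. The compact sets $T^L\mathbb S$ decrease to a nonempty compact set $\Omega$, and $T\Omega=\Omega$ by compactness. A non-expansive map of a compact metric space onto itself is an isometry [9]. Thus $\Delta=0$ on $\Omega\times\Omega$.

By Lemma 3.1, $T$ acts as a linear isometry on the convex cone $G$ generated by $\Omega$, and it maps both $G$ and $\operatorname{conv}\Omega$ onto themselves. The point $h_0$ of least norm in $\operatorname{conv}\Omega$ is therefore fixed.

If $h_0=0$, then $G\cap(-G)$ is a nonzero rigid subspace, which is excluded. Hence $\langle\cdot,h_0\rangle\geqslant\|h_0\|^2>0$ on $\Omega$. By compactness, $\langle\cdot,h_0\rangle\geqslant\|h_0\|^2/2$ on $T^L\mathbb S$ for all large $L$. Take $h=2h_0/\|h_0\|^2$. □

We can now attach a single matrix to the problem. Part i) below is the counterpart for foldings of the Goldman-Tucker theorem on strictly complementary solutions.

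**Proposition 3.1.** *There is an orthogonal matrix $U$ with the following properties.*

i) *$\mathcal F$ is affine near every point of the relative interior of $\operatorname{Fix}\mathcal F$.*

ii) *At every fixed point, the tangent folding agrees with $U$ on each of its rigid subspaces. In particular, $U$ is the linear part of $\mathcal F$ at every fixed point near which $\mathcal F$ is affine.*

iii) *The map $\mathcal Us=\bar s+U(s-\bar s)$ does not depend on $\bar s\in\operatorname{Fix}\mathcal F$.*

*Proof.* Let $q$ be in the relative interior, let $T$ be its tangent folding, and let $V$ be a rigid subspace of maximal dimension. Then $\operatorname{Fix}T$ is a linear subspace. If $V^\perp\neq\{0\}$, Lemmas 3.2 and 3.3 give a nonzero fixed vector $h\in V^\perp$. The line $\mathbb Rh$ is then rigid, contrary to Lemma 3.2. So $T$ is linear, which proves i).

Fix one such $q$ and call $U$ the linear part of $\mathcal F$ at $q$. Now let $T$ be the tangent folding at any fixed point $\bar s$, and let $v$ be a small vector of a rigid subspace. Non-expansiveness at the points $q\pm v$ and $\bar s\pm v$ gives

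$$\|q-\bar s\pm(Uv-Tv)\|\leqslant\|q-\bar s\|.$$

Adding the two squared inequalities yields $Uv=Tv$, which proves ii). Finally, the segment $[q,\bar s]$ consists of fixed points, so $U(\bar s-q)=\bar s-q$. This proves iii). □

The *angles* of the problem are the numbers $0<\theta_1<\dots<\theta_r\leqslant\pi$ such that $\mathrm e^{\pm\mathrm i\theta_i}$ are the eigenvalues of $U$ other than $1$. If $U=I$, we set $r=0$ and $\theta_1=\pi$, and maxima and sums over $i$ are zero.

**Definition 3.2.** The *core* of $\mathcal F$ is

$$Z(\mathcal F)=\{s:\mathcal F^js=\mathcal U^js\ \text{ for all }j\geqslant1\}=\bigcap_{j\geqslant0}\mathcal U^{-j}\operatorname{Fix}(\mathcal U^{-1}\mathcal F).$$

The second expression shows that the core is closed and convex. It contains $\operatorname{Fix}\mathcal F$ and is mapped into itself by $\mathcal F$, hence by every step. On the core, a step with symbol $P$ acts by

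$$Ss-\bar s=P(U)(s-\bar s),\qquad\bar s\in\operatorname{Fix}\mathcal F. \tag{7}$$

The core is not a neighborhood of a degenerate fixed point, so convergence alone does not bring the iterates into it.

## 4. Asymptotic behavior in the degenerate case

A *pattern* declares each of the steps $S_0,S_1,\dots$ to be a Douglas-Rachford step, a run of a given length, or a free step. We require infinitely many Douglas-Rachford steps, and runs of unbounded lengths. The free steps are arbitrary, and they may be chosen in view of the iterates.

**Theorem 4.1.** *Let $\mathcal F$ be a folding with a fixed point. For every pattern and every bounded set $X$, there is an index $k_0$ such that every sequence $s^{k+1}=S_ks^k$ which starts in $X$ and follows the pattern satisfies*

$$s^k\in Z(\mathcal F)\qquad(k\geqslant k_0).$$

*The sequence converges to a fixed point. For $k\geqslant k_0$, its errors satisfy $e^{k+1}=P_k(U)e^k$ and $e^k\perp\ker(I-U)$, where $P_k$ is the symbol of $S_k$.*

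*Proof.* Say that a set is *captured* if, for every pattern, some index $k_0$ works for all sequences starting in that set. Finite unions of captured sets are captured, and every tail of a pattern is a pattern.

*A compactness argument.* Let $X$ be compact and convex, with $\mathcal FX\subset X$. Suppose that each fixed point in $X$ has a captured open neighborhood. We claim that $X$ is captured.

Let $O$ be a finite union of such neighborhoods covering $X\cap\operatorname{Fix}\mathcal F$. On $X\setminus O$, the residual $\|s-\mathcal Fs\|$ has a positive lower bound. By Lemma 2.1 and (5), every sequence starting in $X$ visits $O$ at an index not exceeding some $k_1$, where $k_1$ is the same for all sequences following the pattern. The claim follows by applying the capture of $O$ to the first $k_1+1$ tails of the pattern.

*Reduction to tangent foldings.* We argue by induction on $n$, the case $n=0$ being trivial. By the claim, applied to closed balls centered at a fixed point, it suffices to show that each ball $B(\bar s)$ is captured.

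Let $T$ be the tangent folding at $\bar s$. Since $B(\bar s)$ meets the relative interior of $\operatorname{Fix}\mathcal F$, the foldings $T$ and $\mathcal F$ have the same matrix $U$. Hence

$$B(\bar s)\cap(\bar s+Z(T))\subset Z(\mathcal F).$$

A sequence starting in $B(\bar s)$ stays there, together with its intermediate points. So it is enough to prove that $\mathbb R^n$ is captured for $T$. By homogeneity, if a set is captured for $T$, so is the set of its nonnegative multiples. Let $V$ be a rigid subspace of maximal dimension.

*Case $V\neq\{0\}$.* The restriction $T'$ of $T$ to $V^\perp$ is a folding in lower dimension. By induction and homogeneity, $V^\perp$ is captured for $T'$. By (6), the components in $V^\perp$ of a sequence for $T$ form a sequence for $T'$ with the same coefficients. By (6) and Proposition 3.1, the matrix of $T$ is the direct sum of $T|_V$ and the matrix of $T'$. Thus $Z(T)=V\oplus Z(T')$, and $\mathbb R^n$ is captured.

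This shows that, for every folding of $\mathbb R^n$, a fixed point whose tangent folding has a nonzero rigid subspace has a captured neighborhood.

*Case $V=\{0\}$.* Take $h$ and $L^*$ from Lemma 3.3, and put

$$Y=\{x:\|x\|\leqslant1,\ \langle x,h\rangle\geqslant1\}.$$

This set is compact and convex, and $TY\subset Y$ by (3). A fixed point $q\in Y$ is nonzero, and its positive multiples are fixed. So $\mathbb Rq$ is rigid for the tangent folding of $T$ at $q$. The previous case and the compactness argument show that $Y$ is captured for $T$.

After the first run of length at least $L^*$, every iterate is a nonnegative multiple of a point of $Y$. The position of this run depends only on the pattern. Hence $\mathbb R^n$ is captured, and the induction is complete.

Convergence follows from Lemma 2.1, and the recursion for $e^k$ from (7). The component of $e^k$ in $\ker(I-U)$ is constant for $k\geqslant k_0$ and tends to zero, so it vanishes. □

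The runs may be as sparse as we wish, so their share of the evaluations can tend to zero.

A periodic method has no runs of unbounded lengths, and it may never reach the core. For instance, take $\mathcal Fs=|s|$ on $\mathbb R$ and $S=\frac34I+\frac14\mathcal F$. Then $s^k=2^{-k}s^0$ when $s^0<0$, whereas the core is $[0,\infty)$. The next theorem bounds the effect of this phenomenon.

**Theorem 4.2.** *Let $S$ be a step with symbol $P$, and let $s^{k+1}=Ss^k$ converge to a fixed point $\bar s$ of $\mathcal F$. Then there is an orthogonal decomposition $e^k=v^k+w^k$ such that $v^{k+1}=P(U)v^k$ for large $k$, and $\limsup\|w^k\|^{1/k}\leqslant P(0)$. Consequently,*

$$\limsup\|e^k\|^{1/k}\leqslant\max\Big\{P(0),\ \max_i|P(\mathrm e^{\mathrm i\theta_i})|\Big\}. \tag{8}$$

*Proof.* We may assume $s^0\in B(\bar s)$. Let $T$ be the tangent folding and $V$ a rigid subspace of maximal dimension. Decompose $e^k$ along $V\oplus V^\perp$. By (6) and Proposition 3.1, $v^{k+1}=P(U)v^k$. Since $v^k\to0$, we have $v^k\perp\ker(I-U)$. So (8) will follow from the bound on $w^k$.

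We now work in $V^\perp$, and we write $S$ and $u_j$ for the maps (4) built from $T$. They are continuous and positively homogeneous, and $w^{k+1}=Sw^k$. If $h$ is fixed by $T$, then (3) and (4) show that $\langle w^k,h\rangle$ is nondecreasing. Its limit is zero, so

$$\langle w^k,h\rangle\leqslant0\qquad\text{whenever }Th=h. \tag{9}$$

Suppose that $\rho=\limsup\|w^k\|^{1/k}>P(0)$. Then $\rho\leqslant1$ and no $w^k$ vanishes. We shall construct a nonzero rigid subspace of $V^\perp$, contradicting Lemma 3.2.

*An eigenmeasure.* We use a construction familiar from Perron-Frobenius theory. For $\zeta>\rho$, set

$$M(i,\zeta)=\sum_{k\geqslant0}\zeta^{-k}\|w^{i+k}\|<\infty.$$

The ratios $M(i,\zeta)/\|w^i\|$ are unbounded. Indeed, suppose that they are bounded by $K$. Letting $\zeta\downarrow\rho$, the tails $t_i=\sum_{k\geqslant i}\rho^{-k}\|w^k\|$ are finite and satisfy $t_i\leqslant K(t_i-t_{i+1})$. They then decrease geometrically, which contradicts the definition of $\rho$.

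Since $M$ is decreasing in $\zeta$, we can choose pairs $(i,\zeta)$ along which $\zeta\to\rho$ and the ratio tends to infinity. For each pair, let $\nu_{i,\zeta}$ be the probability measure on the unit sphere which gives the mass $\zeta^{-k}\|w^{i+k}\|/M(i,\zeta)$ to the point $w^{i+k}/\|w^{i+k}\|$. For every continuous positively homogeneous function $f$,

$$\int f\circ S\,d\nu_{i,\zeta}=\zeta\Big(\int f\,d\nu_{i,\zeta}-\frac{f(w^i)}{M(i,\zeta)}\Big).$$

A weak cluster point $\nu$ therefore satisfies

$$\int f\circ S\,d\nu=\rho\int f\,d\nu. \tag{10}$$

*An identity with positive weights.* Choose $\lambda\in(0,1]$ such that $P(\lambda)=\rho$. Let $Q_j$ be the symbol of $u_j$. From (4),

$$u_{j+1}(x)-Q_{j+1}(\lambda)x=\sum_{i\leqslant j}\beta_{ji}\big[(Tu_i(x)-\lambda u_i(x))+\lambda(u_i(x)-Q_i(\lambda)x)\big].$$

As $\lambda>0$ and $\beta_{jj}>0$, induction gives constants $c_j>0$ such that

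$$Sx-\rho x=\sum_{j<\sigma}c_j\big(Tu_j(x)-\lambda u_j(x)\big). \tag{11}$$

Put $A=\sum_jc_j\int u_j\,d\nu$ and $A'=\sum_jc_j\int Tu_j\,d\nu$. Integrating (11), and applying (10) to the coordinate functions, we get $A'=\lambda A$. Hence

$$\sum_{i,j}c_ic_j\iint\Delta(u_i(x),u_j(y))\,d\nu(x)\,d\nu(y)=\|A'\|^2-\|A\|^2=(\lambda^2-1)\|A\|^2\leqslant0.$$

By (3) and continuity, $\Delta=0$ on $X\times X$, where $X=\bigcup_{j<\sigma}u_j(\operatorname{supp}\nu)$.

We also have $A=0$. This is immediate from the last display if $\lambda<1$. If $\lambda=1$, Lemma 3.1 gives $TA=A'=A$, and $\langle Tu,A\rangle=\langle u,A\rangle$ for $u\in X$. By (4) and (9), $\langle u_j(x),A\rangle=\langle x,A\rangle\leqslant0$ on $\operatorname{supp}\nu$. Integration gives $\|A\|^2\leqslant0$.

*The rigid subspace.* Since $A=0$, a linear form which is nonnegative on $X$ vanishes on $X$. The convex cone generated by $X$ is therefore the whole subspace $V'=\operatorname{span}X$. This subspace is nonzero, and $T$ is linear on it by Lemma 3.1.

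Taking $f=\operatorname{dist}(\cdot,V')$ in (10) shows that $u_\sigma(x)=Sx\in V'$ for $x\in\operatorname{supp}\nu$. Solving (4) successively for $Tu_0(x),\dots,Tu_{\sigma-1}(x)$, we find that these vectors belong to $V'$. Thus $V'$ is rigid, which is the desired contradiction. □

## 5. Accelerating the convergence

### 5.1. Periodic averaging sequences

**Corollary 5.1.** *For every averaging sequence and every starting point, the method of Lenoir and Mahey satisfies*

$$\tau\leqslant\max\{\tau_{LM},\,2^{-(a+1)/\sigma}\},$$

*where (2) is evaluated at the angles of $U$. The value $\tau_{LM}$ is attained from some starting point. If $L_l=2^l$ and $2\leqslant2^{a+1}\sin(\theta_1/2)<4$, then $\tau\leqslant2^{-\sin(\theta_1/2)/2}$.*

*Proof.* The iterates converge by Lemma 2.1. A cycle has the symbol $P(z)=\prod_l\frac12(1+z^{L_l})$, so (8) gives the bound. To attain $\tau_{LM}$, start near a relative interior point of $\operatorname{Fix}\mathcal F$, with an error in the real eigenspace of a maximizing angle.

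For $L_l=2^l$, put $N=2^{a+1}$ and $x=N\sin(\theta_1/2)$. Then $\sigma=N-1$ and $P(z)=(1-z^N)/(N(1-z))$. Both terms in (8) are at most $1/x$. Hence $\tau\leqslant x^{-1/N}$, and we conclude because $(\log x)/x\geqslant(\log2)/2$ on $[2,4]$. □

**Remark 5.1.** The second term is redundant if $r\geqslant1$ and $L_l\theta_1\leqslant2\pi/3$ for every $l$. It disappears if one unaveraged folding is added to each cycle, since then $P(0)=0$, at the cost of one more evaluation. We do not know whether it can always be dropped for the unmodified method.

### 5.2. Prescribed weights

For $0<t<\pi$, define

$$g(t)=\operatorname{arccosh}\frac1{\cos(t/2)}=\int_0^{t/2}\frac{dx}{\cos x}\geqslant\frac t2,\qquad\text{so that}\quad\mathrm e^{-g(t)}=\tan\frac{\pi-t}4.$$

The following weights are those of Dolph [8].

**Lemma 5.1.** *For $N\geqslant1$, there is a polynomial $D_{N,t}$ of degree $N$ with nonnegative coefficients such that $D_{N,t}(1)=1$ and*

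$$|D_{N,t}(\mathrm e^{\mathrm i\theta})|\leqslant1/\cosh(Ng(t))\qquad(t\leqslant\theta\leqslant\pi).$$

*Proof.* The matrix

$$J(z)=\frac1{\cos(t/2)}\begin{pmatrix}z&\sin(t/2)\\ z\sin(t/2)&1\end{pmatrix}$$

has determinant $z$ and trace $(1+z)/\cos(t/2)$. Denoting by $\mathcal T_N$ the Chebyshev polynomial, we get

$$\operatorname{tr}J(\mathrm e^{\mathrm i\theta})^N=2\mathrm e^{\mathrm iN\theta/2}\,\mathcal T_N\Big(\frac{\cos(\theta/2)}{\cos(t/2)}\Big).$$

Take $D_{N,t}(z)=\operatorname{tr}J(z)^N/\operatorname{tr}J(1)^N$. Its coefficients are nonnegative because those of the entries of $J$ are. □

Choose finitely or countably many trial angles $t_i\in(0,\pi)$, and shares $\omega_i>0$ with $\sum_i\omega_i=1$. *Round* $\ell=1,2,\dots$ consists of:

1. a run of length $\lceil\sqrt\ell\,\rceil$;
2. one Douglas-Rachford step;
3. for each $i$ such that $N=\lfloor\omega_i\ell\rfloor\geqslant1$, the weighted average with symbol $D_{N,t_i}$.

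**Theorem 5.1.** *For every folding with a fixed point and every starting point, this method converges with the mean rate*

$$\tau\leqslant\exp\Big(-\sum_{i:\,t_i\leqslant\theta_1}\omega_i\,g(t_i)\Big).$$

*In particular, a single trial angle $t\leqslant\theta_1$ gives $\tau\leqslant\tan((\pi-t)/4)$.*

*Proof.* Theorem 4.1 applies. So from some round on, each step multiplies the norm of the error by at most the maximum modulus of its symbol at the points $\mathrm e^{\mathrm i\theta_j}$. This factor never exceeds $1$.

Let $\mathcal I$ be a finite set of indices with $t_i\leqslant\theta_1$, and put $G=\sum_{i\in\mathcal I}\omega_ig(t_i)$. By Lemma 5.1, round $\ell$ multiplies the norm of the error by at most $\exp(-G\ell+O(1))$. After $\ell$ rounds, this norm is thus at most $\exp(-G\ell^2/2+O(\ell))$. The first $\ell+1$ rounds use at most $\ell^2/2+o(\ell^2)$ evaluations. Hence $\tau\leqslant\mathrm e^{-G}$, and it remains to let $\mathcal I$ increase. □

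**Remark 5.2.** Suppose that $r\geqslant1$ and that the error bound holds with constant $\mu$ near some fixed point. Testing it near the relative interior of $\operatorname{Fix}\mathcal F$ gives $\mu\leqslant2\sin(\theta_1/2)$. For $\theta_1<\pi$, our exponent $g(\theta_1)$ is thus at least $\mu/2$, against $\mu/(2\mathrm e)$ for the restart estimate.

The ratio of the two exponents is unbounded. Let $F$ and $C$ be the indicators of the half-planes $\pm y_2\leqslant\varepsilon y_1$. Then $U=I$, while the points $(-x,0)$, $x>0$, show that $\mu=O(\varepsilon)$ near the origin. The product of this problem with the intersection problem for two fixed lines has $\mu=O(\varepsilon)$, and its angle $\theta_1$ is independent of $\varepsilon$.

### 5.3. Computed weights

The runs required by Theorem 4.1 also measure the angles, through the correlations between successive residuals. Algorithm 1 chooses its weights from these correlations.

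**Algorithm 1**

> **Require:** $s\in\mathbb R^n$
>
> **for** $N=1,2,\dots$ **do**
>
> 1. FOLDING. Put $x_0=s$. For $j=0,\dots,N$, compute $x_{j+1}=\mathcal Fx_j$, $d_j=x_{j+1}-x_j$ and $m_j=\langle d_0,d_j\rangle$. If $d_0=0$, **return** $s$.
> 2. WEIGHTS. If the matrix $M=(m_{|i-j|})_{0\leqslant i,j\leqslant N}$ is positive semidefinite, let $\gamma$ minimize $\gamma^\top M\gamma$ on the unit simplex. Otherwise take equal weights.
> 3. AVERAGING. Continue the orbit up to $x_{2N}$, accumulating $\hat s=\sum_{j=0}^N\gamma_jx_{N+j}$.
> 4. Apply $N$ Douglas-Rachford steps to $\hat s$, and call the result $s$.
>
> **end for**

Only four vectors of $\mathbb R^n$ need to be kept: $d_0$, two consecutive points of the orbit, and the running sum. The weights come from a convex quadratic program in $N+1$ variables, described by $N+1$ scalars. Since they are nonnegative, no acceptance test is needed.

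**Theorem 5.2.** *For every folding with a fixed point, Algorithm 1 returns an exact fixed point after finitely many evaluations, in exact arithmetic. Their number is bounded on every bounded set of starting points. More precisely, a cycle which starts in the core produces a fixed point $\hat s$ as soon as*

$$N\geqslant\sum_{i=1}^r\lceil\pi/\theta_i\rceil. \tag{12}$$

*Proof.* Cycle $N$ consists of a run of length $N$, a free step and $N$ Douglas-Rachford steps. By Theorem 4.1, all cycles from some index on start in the core, and this index is uniform on bounded sets.

In such a cycle, $d_j=U^jd_0$, so $M$ is the Gram matrix of $d_0,\dots,d_N$. The point $\hat s$ lies in the core. With $P(z)=\sum\gamma_jz^j$, we obtain

$$\mathcal F\hat s-\hat s=U^NP(U)d_0,\qquad\|\mathcal F\hat s-\hat s\|^2=\gamma^\top M\gamma. \tag{13}$$

Moreover, $d_0$ belongs to the range of $I-U$, so it is orthogonal to $\ker(I-U)$.

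Let $n_i=\lceil\pi/\theta_i\rceil$. The points $\mathrm e^{\mathrm ij\theta_i}$, $0\leqslant j\leqslant n_i$, leave no gap larger than $\pi$ on the unit circle, so their convex hull contains $0$. Hence some symbol of degree at most $n_i$ vanishes at $\mathrm e^{\pm\mathrm i\theta_i}$. Under (12), the product of these symbols gives admissible weights with $P(U)d_0=0$. The minimum of $\gamma^\top M\gamma$ is then zero, and (13) shows that $\hat s$ is fixed. □

By (13) and Lemma 5.1, if $\theta_1<\pi$, every cycle which starts in the core also satisfies $\|\mathcal F\hat s-\hat s\|\leqslant\|d_0\|/\cosh(Ng(\theta_1))$, even before (12) holds.

**Remark 5.3.** Recovering the limit of a linear iteration from its residuals is the classical idea of polynomial extrapolation [4], used for splitting methods in [6, 18]. For a given starting point, one could also combine it with the theorem of [11], by extrapolating alongside an unmodified Douglas-Rachford sequence. Theorem 4.1 makes the bound uniform and allows the accelerated points to be fed back into the iteration.

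## 6. Limits of the acceleration

Consider a *linear method with prescribed coefficients*. Its evaluation points and its iterates are affine combinations of $s^0$ and of earlier values of $\mathcal F$. The coefficients are real, of any sign, and fixed in advance, and $\sigma_k\to\infty$. Methods which use $N_F$ and $N_C$ separately are not included.

Let $F$ and $C$ be the indicators of two lines through the origin of $\mathbb R^2$, at an angle $\theta/2$. Then $\mathcal F$ is the rotation of angle $\theta$. The method gives $\|s^k\|=|R_k(\mathrm e^{\mathrm i\theta})|\,\|s^0\|$, where $R_k$ is a real polynomial of degree at most $\sigma_k$ with $R_k(1)=1$. Its mean rate on this problem is

$$\tau(\theta)=\limsup|R_k(\mathrm e^{\mathrm i\theta})|^{1/\sigma_k}.$$

**Theorem 6.1.** *Every linear method with prescribed coefficients has the following properties.*

i) *For $0<t<\pi$, we have $\sup_{t\leqslant\theta\leqslant\pi}\tau(\theta)\geqslant\tan((\pi-t)/4)$.*

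ii) *If $\varphi$ is positive and nondecreasing on $(0,\pi]$, and $\tau(\theta)\leqslant\mathrm e^{-\varphi(\theta)}$ for all $\theta$, then*

$$\int_0^\pi\frac{\varphi(\theta)}{\sin^2(\theta/2)}\,d\theta\leqslant\pi.$$

*Proof.* We use Leja's polynomial lemma [12]. Let a family of polynomials be pointwise bounded on a compact connected set $\Gamma\subset\mathbb C$ with more than one point. Then, for each $\varepsilon>0$, there is $K$ such that $|R|\leqslant K(1+\varepsilon)^{\deg R}$ on $\Gamma$ for every member $R$ of the family.

Put $\Gamma_t=\{\mathrm e^{\mathrm i\theta}:t\leqslant\theta\leqslant2\pi-t\}$. Applied to the polynomials $R_k/(b+\varepsilon)^{\sigma_k}$, the lemma shows that

$$\tau\leqslant b\ \text{ on }[t,\pi]\quad\Longrightarrow\quad\limsup_k\max_{\Gamma_t}|R_k|^{1/\sigma_k}\leqslant b. \tag{14}$$

i) The real part of $\mathrm e^{-\mathrm i\sigma_k\theta/2}R_k(\mathrm e^{\mathrm i\theta})$ is a polynomial of degree at most $\sigma_k$ in $x=\cos(\theta/2)$, and it equals $1$ at $x=1$. On $\Gamma_t$, the variable $x$ covers $[-\cos(t/2),\cos(t/2)]$. The extremal property of Chebyshev polynomials gives

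$$\max_{\Gamma_t}|R_k|\geqslant1/\cosh(\sigma_kg(t))\geqslant\mathrm e^{-\sigma_kg(t)}.$$

Together with (14), this proves i).

ii) For every complex number $\xi$, with the principal square root,

$$\int_0^\pi\frac{-\log|1-\xi\sin^2(\theta/2)|}{\sin^2(\theta/2)}\,d\theta=2\pi\big(1-\operatorname{Re}\sqrt{1-\xi}\big)\leqslant2\pi. \tag{15}$$

For $\xi\notin[1,\infty)$, this follows by integrating the identity $\int_0^\pi(1-\xi\sin^2(\theta/2))^{-1}d\theta=\pi/\sqrt{1-\xi}$ with respect to $\xi$ and taking real parts. For $\xi\geqslant1$, use $\xi+\mathrm i\varepsilon$ and monotone convergence.

Let $K_k\geqslant1$ be the maximum of $|R_k|$ on the unit circle, attained at $\mathrm e^{\mathrm i\psi_k}$ with $|\psi_k|\leqslant\pi$. For every $t$, (14) applies with $b=\mathrm e^{-\varphi(t)}<1$. Hence $\psi_k\to0$. The function

$$H_k(\theta)=K_k^{-4}\,\big|R_k(\mathrm e^{\mathrm i(\psi_k+\theta)})\,R_k(\mathrm e^{\mathrm i(\psi_k-\theta)})\big|^2$$

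is an even trigonometric polynomial of degree at most $2\sigma_k$. It takes values in $[0,1]$, and $H_k(0)=1$. It is therefore a product of at most $2\sigma_k$ factors $1-\xi\sin^2(\theta/2)$, and (15) yields

$$\int_0^\pi\frac{-\log H_k(\theta)}{\sigma_k\sin^2(\theta/2)}\,d\theta\leqslant4\pi.$$

For $0<t<\theta\leqslant\pi$, both points $\mathrm e^{\mathrm i(\psi_k\pm\theta)}$ eventually lie in $\Gamma_t$. By (14),

$$\liminf_k\big(-\sigma_k^{-1}\log H_k(\theta)\big)\geqslant4\varphi(t).$$

Let $t\uparrow\theta$. Since $\varphi$ is continuous almost everywhere, Fatou's lemma gives ii). □

Part i) shows that the rate of Theorem 5.1 with a single trial angle is optimal in this class. Part ii) determines, up to a constant in the exponent, what is lost by not knowing the angles. The criterion has the same form as Ingham's condition for the decay of Fourier transforms [10].

**Corollary 6.1.** *Let $\varphi:(0,\pi]\to(0,\infty)$ be nondecreasing. The following statements are equivalent:*

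i) *there are $c>0$ and a linear method with prescribed coefficients which satisfies $\tau\leqslant\exp(-c\varphi(\theta_1))$ on every solvable polyhedral problem (1), from every starting point;*

ii) *$\int_0^\pi\varphi(\theta)\,\theta^{-2}d\theta<\infty$.*

*Proof.* Theorem 6.1 shows that i) implies ii). Conversely, put $t_i=2^{-i}\pi$. By ii) and monotonicity, $\Sigma=\sum_{i\geqslant1}\varphi(t_{i-1})/t_i$ is finite. Apply Theorem 5.1 with the trial angles $t_i$ and the shares $\omega_i=\varphi(t_{i-1})/(\Sigma t_i)$, for $i\geqslant1$. If $t_i\leqslant\theta_1\leqslant t_{i-1}$, the exponent is at least $\omega_it_i/2\geqslant\varphi(\theta_1)/(2\Sigma)$. □

Thus one schedule, fixed once and for all, achieves an exponent of order $\theta_1/\log^2(2\pi/\theta_1)$ on every polyhedral problem, while the Douglas-Rachford exponent is about $\theta_1^2/8$ for small $\theta_1$. No prescribed schedule achieves the order $\theta_1/\log(2\pi/\theta_1)$.

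## 7. Conclusion

Besides shortening the spiral, skipping averaging steps drives the iterates into a convex set on which the folding is one affine isometry. This makes linear acceleration techniques valid on all solvable polyhedral problems. With prescribed weights they reach the best rate available in that class, and with computed weights they terminate finitely.

The index $k_0$ of Theorem 4.1 comes from a compactness argument, and we have no explicit bound for it in terms of the data. We have not tested the methods numerically, and the sensitivity of Algorithm 1 to rounding errors and inexact subproblem solutions remains to be studied.
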